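\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Compressing Poly-Symmetric Processor-Sharing Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ processor-sharing queues that share a polymatroid capacity set under balanced fairness. When the queues split into $K$ parts of exchangeable and equally loaded queues, a recursion of Bonald, Comte, Shah and de Veciana gives their performance exactly, at a cost that grows as the product of the part sizes. Under the same assumptions, we give a randomized approximation algorithm whose cost is polynomial in $K$, $\log n$, $1/\epsilon$ and the logarithm of the numerical range of the data. At any stable load, it returns the mean delay per unit of work of every part, with an error of at most $\epsilon$ times the largest of these delays. It relies on a compression theorem, which reduces each part to polylogarithmically many order statistics of a log-concave random vector. Two lower bounds show that, when the rank function is given by an oracle, this cost is out of reach for deterministic algorithms, and also for algorithms that guarantee a small relative error in every part. \\
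{\bf Keywords:} Balanced fairness, polymatroid, poly-symmetry, log-concave sampling, query complexity.
\end{abstract}

\section{Introduction}

Balanced fairness \cite{BP03} is a standard model of resource sharing in data networks and computer clusters. Its stationary distribution is explicit, and it also describes several first-come-first-served systems with compatibility constraints \cite{GR20}. Extracting a mean delay from this distribution is nevertheless difficult, because all the queues are coupled through the capacity set.

For a polymatroid capacity set, Shah and de Veciana \cite{SV15} obtained a recursion over the $2^n$ subsets of queues, which takes $n$ steps if the system is fully symmetric. They also derived asymptotic formulas and bounds for symmetric capacity sets \cite{SV15,SV16}. Bonald, Comte, Shah and de Veciana \cite{BCSV17} then introduced \emph{poly-symmetric} systems, made of $K$ parts of exchangeable queues with sizes $n_1,\ldots,n_K$. Their main theorem evaluates such a system in $\prod_k (n_k+1)$ steps, provided that the traffic intensity is constant in each part. Bonald, Comte and Mathieu \cite{BCM17} later gave a recursion over the servers of a cluster, which is polynomial for several assignment structures. For randomized assignments to heterogeneous servers, its cost is again a product of group sizes. Such a product is exponential in the number of parts, and it is also exponential in the number of digits of the sizes.

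We remove both exponentials, in exchange for a controlled error. Under the assumptions of \cite{BCSV17}, Theorem \ref{theo:main} gives a randomized algorithm that estimates the mean delay per unit of work and the inverse throughput of each part. The error is at most $\epsilon$ times the largest mean delay per unit of work. The cost is polynomial in $K$, $\log n$ and $1/\epsilon$, and the load only enters through the logarithm of the numerical range of the data. We know of no earlier algorithm for general poly-symmetric systems with a guaranteed accuracy and a cost polylogarithmic in $n$. Our polynomial has a high degree, so this is a result on complexity and not yet a numerical tool. Theorem \ref{theo:lower} shows that the concessions are necessary when the rank function is given by an oracle. A deterministic algorithm needs $2^{\Omega(K)}$ queries for some $\epsilon$ of order $K^{-3}$. Estimating every delay within a factor of $2$ needs $\Omega(n^{1/6})$ queries, even with three parts and randomization.

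The proof starts from a log-concave integral representation. Integral representations are a classical way of handling large populations in closed networks \cite{MM82,C17}. Ours is an instance of the dual volume integral of a polytope \cite{GLX24}, written with the Lov\'asz extension \cite{L83}. It has dimension $n$, so that a general log-concave sampler \cite{LV06,KV25} would take time polynomial in $n$. The main new step is Theorem \ref{theo:compression}, by which only a geometric grid of order statistics has to be kept in each part. Geometric grids are common in approximation schemes, see for instance \cite{H14}. The difficulty here is that the grid may change the density by a factor exponential in $n$. We show that it moves the random vector by little all the same, using Schur convexity \cite{MOA11}, total positivity \cite{KR80} and the nonexpansiveness of monotone maps that commute with translations \cite{CT80}.

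Section \ref{sec:model} recalls the model and Section \ref{sec:rep} gives the integral representation. Section \ref{sec:compression} contains the compression theorem, the main result and two applications. The lower bounds are stated in Section \ref{sec:lower}, and Section \ref{sec:ccl} concludes.

\section{System model}
\label{sec:model}

\subsection{Capacity set and poly-symmetry}

Let $I = \{1,\ldots,n\}$, with $n \ge 2$, index a set of processor-sharing queues. Queue $i$ receives a Poisson stream of jobs with exponential sizes, and its traffic intensity is $\rho_i > 0$. We write $\rho(A) = \sum_{i \in A} \rho_i$. The vector of service rates must belong to the polymatroid
$$
{\cal C} = \Big\{ \phi \in \R_+^n : \sum_{i \in A} \phi_i \le \mu(A), \ \forall A \subset I \Big\},
$$
where the rank function $\mu$ is non-decreasing and submodular, with $\mu(\emptyset) = 0$.

\begin{definition}[\cite{BCSV17}]
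Let $(I_1,\ldots,I_K)$ be a partition of $I$ and $n_k = |I_k|$. The system is \emph{poly-symmetric} for this partition if there are a function $h$ and numbers $\varrho_1,\ldots,\varrho_K$ such that
$$
\mu(A) = h(|A \cap I_1|,\ldots,|A \cap I_K|), \quad \forall A \subset I,
\qquad \text{and} \qquad \rho_i = \varrho_k, \quad \forall i \in I_k.
$$
\end{definition}

\noindent We have included in this definition the condition on the traffic required by \cite[Theorem 3]{BCSV17}. Poly-symmetry is preserved by refining the partition, and every system is poly-symmetric with $K = n$.

\subsection{Balanced fairness}

Let $x \in \mathbb{N}^n$ count the jobs in each queue and let $I(x) = \{i : x_i > 0\}$. Balanced fairness serves queue $i \in I(x)$ at rate $\phi_i(x) = \Phi(x-e_i)/\Phi(x)$, where $\Phi(0) = 1$ and, in a polymatroid, $\mu(I(x)) \Phi(x) = \sum_{i \in I(x)} \Phi(x-e_i)$ \cite{SV15}. We assume throughout the stability condition
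$$
f(A) := \mu(A) - \rho(A) > 0, \quad \forall A \neq \emptyset.
$$
The stationary state ${\bf X}$ then has distribution $\pi(x) = \pi(0) \Phi(x) \prod_i \rho_i^{x_i}$ \cite{BP03}. By \cite[Theorem 2]{BCSV17}, which restates a result of \cite{SV15}, the probabilities $\pi(A) = \P\{I({\bf X}) = A\}$ satisfy
\begin{equation}
\label{eq:rec}
f(A) \pi(A) = \sum_{i \in A} \rho_i \pi(A \setminus \{i\}), \quad \forall A \neq \emptyset.
\end{equation}

\subsection{Performance metrics}

We consider the two quantities
$$
T_i = \frac{\E[{\bf X}_i]}{\rho_i}
\qquad \text{and} \qquad
\Theta_i = \frac{\P\{{\bf X}_i > 0\}}{\rho_i}.
$$
By Little's law, $T_i$ is the mean delay per unit of work. The mean throughput of queue $i$ while it is active is $1/\Theta_i$. These are the metrics evaluated in Sections 3.3 and 3.4 of \cite{BCSV17}. Since $\rho_i = \E[\phi_i({\bf X})]$, we have
\begin{equation}
\label{eq:conservation}
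1/\mu(\{i\}) \le \Theta_i \le T_i.
\end{equation}
We write $T_k$ and $\Theta_k$ for the common values in part $k$, and $T_{\max} = \max_k T_k$.

An algorithm receives the numbers $n_k$ and $\varrho_k$, an oracle for $h$, and a \emph{numerical range} $\Lambda \ge 2$, that is, a number such that
$$
\varrho_k \ge \mu(I)/\Lambda, \quad \forall k,
\qquad \text{and} \qquad
f(A) \ge \mu(I)/\Lambda, \quad \forall A \neq \emptyset.
$$
For instance, if capacities and intensities are integers with $b$ bits, one can take $\Lambda = 2^b$. The \emph{cost} of an algorithm counts oracle queries and elementary operations on real numbers, including $\exp$, $\ln$ and random draws. Except in Appendix \ref{app:lower}, we choose the time unit so that $\mu(I) = 1$.

\section{Continuous representation}
\label{sec:rep}

\subsection{Definition}

For a vector $y$, let $\osc(y) = \max_j y_j - \min_j y_j$. A \emph{translation} adds the same constant to all coordinates.

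\begin{definition}
\label{def:energy}
Consider vectors $y$ made of one coordinate $y_0$ and $K$ parts of further coordinates. A function $H$ of $y$ is an \emph{energy} if:
\begin{itemize}
\item it is convex, and submodular in the sense that $H(y \vee y') + H(y \wedge y') \le H(y) + H(y')$;
\item it is invariant under translations and under permutations within each part;
\item $\osc(y)/\Lambda \le H(y) \le \osc(y)$ for all $y$.
\end{itemize}
\end{definition}

Extend $f$ to the subsets of $I \cup \{0\}$ by $f(A \cup \{0\}) = \rho(I \setminus A)$. The extension is submodular, because adding $0$ to $A \subset I$ changes $f$ by $\rho(I) - \mu(A)$, which is non-increasing in $A$. It vanishes on the empty and full sets, and lies in $[1/\Lambda, 1]$ elsewhere. Its Lov\'asz extension
$$
H(y) = \int_{\R} f(\{j : y_j > t\}) \, dt
= \int_{y_0}^\infty \mu(\{i \in I : y_i > t\}) \, dt - \sum_{i \in I} \rho_i (y_i - y_0)
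$$
is convex by \cite{L83}. The other properties of an energy can be read from the first integral. Let ${\bf Y}$ be a random vector with ${\bf Y}_0 = 0$ and a density proportional to $e^{-H}$.

\begin{lemma}
\label{lem:rep}
The set $\{i : {\bf Y}_i > 0\}$ has the law of $I({\bf X})$, and $T_i = \E[{\bf Y}_i] + 1/\rho_i$. Moreover, let $i_1,\ldots,i_s$ be distinct queues and $A_j = \{i_1,\ldots,i_j\}$. The event that the positive coordinates are exactly ${\bf Y}_{i_1} > \cdots > {\bf Y}_{i_s}$ has probability $\pi(0) \prod_j \rho_{i_j}/f(A_j)$. Given this event, the gaps ${\bf Y}_{i_j} - {\bf Y}_{i_{j+1}}$, with $i_{s+1} = 0$, and the variables $-{\bf Y}_i$, $i \in I \setminus A_s$, are independent and exponential with rates $f(A_j)$ and $\rho_i$ respectively.
\end{lemma}

\begin{proof}
On this event, $H(y) = \sum_j f(A_j)(y_{i_j} - y_{i_{j+1}}) + \sum_{i \in I \setminus A_s} \rho_i |y_i|$. This gives the conditional law, and shows that the integral of $e^{-H} \prod_{i \in I} \rho_i$ over the event is $\prod_j \rho_{i_j}/f(A_j)$. By \eqref{eq:rec}, the sum of these products over the orderings of a set $A$ is $\pi(A)/\pi(0)$. The stated probabilities follow, and so does the identity
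$$
\sum_{x} \Phi(x) \prod_i \rho_i^{x_i} = \frac1{\pi(0)} = \Big( \prod_i \rho_i \Big) \int_{\{y_0 = 0\}} e^{-H(y)} \, dy.
$$
Taking the logarithmic derivative in $\rho_i$ yields $\E[{\bf X}_i] = 1 + \rho_i \E[{\bf Y}_i]$.
\end{proof}

\subsection{Estimators}

The following two lemmas are proved in Appendix \ref{app:lemmas}.

\begin{lemma}
\label{lem:coupling}
Let $F \ge 0$ be a measurable, translation-invariant function with $F(y) \le e^{-\osc(y)/\Lambda}$ and $F(y)F(y') \le F(y \vee y') F(y \wedge y')$. Split the coordinates as $y = (v,x)$, with $v$ non-empty. If $F(v,\cdot)$ and $F(v',\cdot)$ have positive integrals, then the laws with densities proportional to these functions have a coupling $(x,x')$ such that
$$
\min_l (v_l - v'_l) \le x_j - x'_j \le \max_l (v_l - v'_l), \quad \forall j.
$$
\end{lemma}

\begin{lemma}
\label{lem:moments}
Let $\rho > 0$ and let $(\xi,\omega)$ have a positive log-concave density $e^{\rho \xi} q(\xi,\omega)$ on the product of $\R$ and a convex set. Assume that $q(\xi,\omega) = q(0,\omega)$ for $\xi \le 0$. Let
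$$
\tau = \E[\xi \mid \omega] + 1/\rho, \qquad \theta = \P\{\xi > 0 \mid \omega\}/\rho, \qquad T = \E[\tau].
$$
Then $\tau = \theta + \E[\xi^+ \mid \omega]$. The variables $\tau$, $\theta$ and $\xi^+$ have second moments at most $2T^2$, and $\E[e^{\xi^+/(2T)}] \le 2$.
\end{lemma}

In light traffic, the two terms of $\E[{\bf Y}_i] + 1/\rho_i$ nearly cancel. We avoid this by integrating ${\bf Y}_i$ out. Given the other coordinates $y$, its density at $s \in \R$ is proportional to
\begin{equation}
\label{eq:kernel}
\exp\Big( \rho_i s - \int_0^{s^+} \big[ \mu(A_t \cup \{i\}) - \mu(A_t) \big] dt \Big),
\qquad A_t = \{j \in I \setminus \{i\} : y_j > t\}.
\end{equation}
Hence Lemma \ref{lem:moments} applies with $\xi = {\bf Y}_i$. We denote the corresponding $\tau$ and $\theta$ by $\tau_i(y)$ and $\theta_i(y)$. They only depend on $(y_j^+ : j \neq i)$, and Lemma \ref{lem:rep} gives
$$
T_i = \E[\tau_i({\bf Y})], \qquad \Theta_i = \E[\theta_i({\bf Y})].
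$$

\begin{lemma}
\label{lem:lipschitz}
The functions $\tau_i$ and $\theta_i$ are $1$-Lipschitz for the supremum norm. Moreover, $T_i \le (n+1)/\min_{\emptyset \neq A \subset I} f(A)$.
\end{lemma}

\begin{proof}
If $\|y - y'\|_\infty \le c$, Lemma \ref{lem:coupling} with $F = e^{-H}$ couples the two laws \eqref{eq:kernel} within distance $c$. Their means thus differ by at most $c$. Each has a density at most $\rho_i$ on $(-\infty,0]$, so the masses they give to $(0,\infty)$ differ by at most $\rho_i c$. This proves the first claim. It follows that $\tau_i(y) \le \tau_i(0) + \max_j y_j^+$, where $\tau_i(0) = 1/f(\{i\})$. Finally, $\max_j {\bf Y}_j^+$ is a sum of at most $n$ of the gaps of Lemma \ref{lem:rep}.
\end{proof}

We will also use the following bound. If $\E[\psi^2] \le 2T^2$ and an event ${\cal E}$ satisfies $\P({\cal E}^c) \le \zeta \le 1/2$, then, by the Cauchy--Schwarz inequality,
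\begin{equation}
\label{eq:conditioning}
\big| \E[\psi \mid {\cal E}] - \E[\psi] \big| = \frac{|\mathrm{Cov}(\psi, 1_{\cal E})|}{\P({\cal E})} \le 2 \sqrt\zeta \, T.
\end{equation}

\section{Compression}
\label{sec:compression}

\subsection{Truncation}

An idle queue has a coordinate of order $-1/\varrho_k$, whose size can far exceed $T_{\max}$. We first discard the lowest coordinates of each part. Let $S \ge T_{\max}$ and $0 < \zeta \le 1/2$, and set
$$
N_k = \min\big( n_k, \lceil K n_k \varrho_k S/\zeta \rceil \big).
$$
Let ${\cal E}$ be the event that, for each $k$, at most $N_k$ coordinates of ${\bf Y}$ in part $k$ are positive. Let ${\bf Z}$ consist of ${\bf Z}_0 = 0$ and of the $N_k$ largest coordinates of each part $k$, under the conditional law given ${\cal E}$. This vector belongs to the cone
$$
{\cal O} = \{ z : z_{k,1} \ge \cdots \ge z_{k,N_k}, \ \forall k = 1,\ldots,K \}.
$$

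\begin{lemma}
\label{lem:truncation}
We have $\P({\cal E}^c) \le \zeta$. The density of ${\bf Z}$ on ${\cal O} \cap \{z_0 = 0\}$ is proportional to $e^{-\tilde H}$, where $\tilde H$ is a positively homogeneous energy. Moreover,
$$
\max_k \E[{\bf Z}_{k,1} - {\bf Z}_{k,N_k}] \le 4KS(1 + \ln n)/\zeta.
$$
\end{lemma}

\begin{proof}
The mean number of active queues in part $k$ is at most $n_k \varrho_k S$, so the first claim follows from Markov's inequality. On ${\cal E}$, each discarded coordinate of part $k$ lies below $\min(z_{k,N_k},0)$. Integrating these coordinates out gives
\begin{equation}
\label{eq:tildeH}
\tilde H(z) = H_{\rm sub}(z) + \sum_k (n_k - N_k) \varrho_k \big( z_0 - \min(z_0, z_{k,1},\ldots,z_{k,N_k}) \big),
\end{equation}
where $H_{\rm sub}$ is the function $H$ of the subsystem with $N_k$ queues in part $k$. The added terms are non-negative, convex and submodular, and they have the required invariances. Also, $\tilde H$ is the Lov\'asz extension of a set function bounded by $\max(\mu(I),\rho(I)) = 1$. So it is an energy.

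By Lemma \ref{lem:moments} and Jensen's inequality, $\E[\max_{i \in I_k} {\bf Y}_i^+] \le 2T_k \ln(2n)$. Hence $\E[{\bf Z}_{k,1}^+] \le 4S \ln(2n)$. Given the active set, the other coordinates of part $k$ are opposites of independent exponential variables with rate $\varrho_k$. Therefore
$$
\E[(-{\bf Z}_{k,N_k})^+] \le \sum_{j=1}^{N_k} \frac1{(n_k - j + 1)\varrho_k} \le \frac{N_k (1 + \ln n)}{n_k \varrho_k},
$$
where the second inequality holds because the terms increase with $j$. If $N_k = 1$, there is nothing to prove. Otherwise $N_k \le 2K n_k \varrho_k S/\zeta$, and we add the two bounds.
\end{proof}

\subsection{Rounding}

Fix an integer $r \ge 1$ and a part with coordinates $z_1 \ge \cdots \ge z_N$. Its \emph{gaps} are $z_j - z_{j+1}$, for $j = 1,\ldots,N-1$. We group their indices as follows. Start with $p = 1$ and, while $p < N$, compute
$$
\ell = \Big\lfloor \frac1r \min\Big( p, \frac{N-p}2 \Big) \Big\rfloor.
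$$
If $\ell < r^2$, leave gap $p$ alone and increase $p$ by $1$. Otherwise, call $\{p,\ldots,p + r\ell - 1\}$ a \emph{stage}, cut it into $r$ \emph{blocks} of $\ell$ consecutive indices, and increase $p$ by $r\ell$.

\begin{definition}
To \emph{round} a block $B = \{b,\ldots,b+\ell-1\}$ is to replace $z_{b+1},\ldots,z_{b+\ell-1}$ by $z_{b+\ell}$. This preserves its \emph{width} $w_B = z_b - z_{b+\ell}$. We denote by $R$ the linear map that rounds all blocks of all parts. The coordinates that are not replaced are said to be \emph{retained}.
\end{definition}

Each stage multiplies $p$ by at least $3/2$ or $N-p$ by at most $3/4$. A part thus has at most $6 \ln N$ stages. A gap is left alone only if $p < r^3$ or $N - p < 2r^3$. The total number of retained coordinates, apart from $z_0$, is therefore
\begin{equation}
\label{eq:dimension}
d \le K(3r^3 + 6r \ln n).
\end{equation}
The next theorem, proved in Appendix \ref{app:compression}, bounds the effect of rounding \emph{inside the energy}. The bound does not involve $\Lambda$.

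\begin{theorem}
\label{theo:compression}
Let $\tilde H$ be an energy with $K$ parts of sizes $N_k \le n$, and let $r \ge (400 K \ln n)^2$. Let ${\bf Z}$ and ${\bf Z}'$ have densities proportional to $e^{-\tilde H(z)}$ and $e^{-\tilde H(Rz)}$ on ${\cal O} \cap \{z_0 = 0\}$. Then ${\bf Z}$ and $\hat{\bf Z} = R{\bf Z}'$ can be coupled so that
$$
\E \|{\bf Z} - \hat{\bf Z}\|_\infty \le \frac{800 K \ln n}{\sqrt r} \max_k \E[{\bf Z}_{k,1} - {\bf Z}_{k,N_k}].
$$
\end{theorem}

The replaced coordinates do not appear in $\tilde H(Rz)$, so they can be integrated out exactly. The $d$ retained coordinates, which determine $\hat{\bf Z}$, have on their ordered cone a log-concave density proportional to $e^{-V}$, with
\begin{equation}
\label{eq:V}
V(z) = \tilde H(Rz) - \sum_{B} (|B| - 1) \ln w_B.
\end{equation}

\subsection{Performance metrics}

Our algorithm samples from \eqref{eq:V} and averages the estimators $\tau_i$ and $\theta_i$. Appendix \ref{app:main} gives the details and proves the following main result.

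\begin{theorem}
\label{theo:main}
Consider a stable poly-symmetric system under balanced fairness, with $n$ queues, $K$ parts and numerical range $\Lambda$. Let $0 < \epsilon, \eta < 1/2$. There is a randomized algorithm that returns numbers $\hat T_k$ and $\hat\Theta_k$ such that, with probability at least $1 - \eta$,
$$
|\hat T_k - T_k| \le \epsilon T_{\max}
\quad \text{and} \quad
|\hat\Theta_k - \Theta_k| \le \epsilon T_{\max},
\quad \forall k = 1,\ldots,K.
$$
Its cost is bounded by a fixed polynomial in $K$, $\log n$, $\log \Lambda$, $1/\epsilon$ and $\log(1/\eta)$.
\end{theorem}

In particular, $T_{\max}$ is obtained with relative error $\epsilon$. If $T_{\max} \le \kappa T_k$ for a known $\kappa$, then running the algorithm with accuracy $\epsilon/\kappa$ gives relative error $\epsilon$ on $T_k$, and thus on the mean number of jobs $n_k \varrho_k T_k$ in part $k$.

\subsection{Application to tree data networks}

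In the access network of \cite[Section 3.3]{BCSV17}, $n_k$ users have a private line of capacity $c_k$ and all users cross a common link of capacity $C$. The function $h(a) = \min(\sum_k a_k c_k, C)$ can be evaluated in $O(K)$ operations. Bonald and Prouti\`ere \cite{BP04} proved that the mean delay per unit of work lies between the maximum and the sum of the inverse spare capacities of the links on the route. Here this reads
$$
\max\Big( \frac1{c_k - \varrho_k}, \frac1{C - \rho(I)} \Big) \le T_k \le \frac1{c_k - \varrho_k} + \frac1{C - \rho(I)}.
$$
So $T_{\max} \le \kappa T_k$ for all $k$, with $\kappa = 1 + \max_{k,l} (c_k - \varrho_k)/(c_l - \varrho_l)$. All mean delays can thus be obtained with relative error $\epsilon$, with probability $3/4$ say, at a cost polynomial in $K$, $\log n$, $\log \Lambda$ and $\kappa/\epsilon$. Note that $\kappa$ does not depend on the spare capacity of the common link.

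\subsection{Application to computer clusters}

Place a unit server at each point of the grid $\prod_k \{1,\ldots,n_k\}$, and let the $j$-th class of part $k$ use the servers whose $k$-th coordinate is $j$. Then
$$
h(a) = \prod_k n_k - \prod_k (n_k - a_k).
$$
The case $K = 2$ is the cluster of \cite[Section 3.4]{BCSV17}. If all parts have size $N$, the recursion of \cite{BCSV17} visits $(N+1)^K$ states. For stable intensities that are constant in each part and written with $b$ bits, we can take $\log \Lambda = O(b + K \log N)$. The guarantee of Theorem \ref{theo:main} then has a cost polynomial in $K$, $\log N$, $b$, $1/\epsilon$ and $\log(1/\eta)$.

\section{Lower bounds}
\label{sec:lower}

Theorem \ref{theo:main} uses randomization and measures all errors against $T_{\max}$. The following result, proved in Appendix \ref{app:lower}, shows that neither feature can be removed when $h$ is given by an oracle.

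\begin{theorem}
\label{theo:lower}
Let $n$ be large enough.
\begin{enumerate}
\item[(i)] Let $n$ be even, $K = n$, $\Lambda = n^{11}$ and $\epsilon = 1/(100n^3)$. A deterministic algorithm that always estimates every $T_k$ within $\epsilon T_{\max}$ needs more than $\frac12 \binom{n}{n/2}$ queries in the worst case.
\item[(ii)] Let $n$ be odd, $K = 3$ and $\Lambda = n^4$. A randomized algorithm that, on each instance, estimates every $T_k$ within a factor of $2$ with probability at least $3/4$ needs $\Omega(n^{1/6})$ queries in the worst case.
\end{enumerate}
\end{theorem}

\noindent Statement (ii) also rules out exact evaluation at a cost polylogarithmic in $n$ and $\Lambda$.

\section{Conclusion}
\label{sec:ccl}

Up to an error $\epsilon T_{\max}$, the delays and inverse throughputs of a poly-symmetric system can be read from a small number of order statistics per part. This replaces the product of the part sizes by a polynomial in $K$, $\log n$, $\log \Lambda$ and $1/\epsilon$, with a randomized algorithm.

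Our proof takes $r$ of order $(K \log n)^4/\epsilon^6$ and retains about $Kr^3$ coordinates. Much smaller exponents would be needed in practice. It would also be useful to know which rank functions, besides those of access networks with comparable lines, allow a relative error in every part at polylogarithmic cost.

\appendix
\section*{Appendix}

\section{Proof of the lemmas of Section \ref{sec:rep}}
\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:coupling}]
Let $F_j(v,x_1,\ldots,x_j)$ be the integral of $F$ over the remaining coordinates. It is finite and translation-invariant. It satisfies the same lattice inequality as $F$, since this inequality is preserved by integrating out coordinates \cite{KR80}. Hence, for $w \le w'$ and $t > t'$,
$$
F_j(w,t) F_j(w',t') \le F_j(w,t') F_j(w',t).
$$
Integrating over $t > c \ge t'$ shows that the law with density proportional to $F_j(w,\cdot)$ is stochastically non-decreasing in $w$, on the set where $F_{j-1}(w) > 0$. Its quantiles are thus non-decreasing in $w$, and they commute with translations of $w$. Consequently, if all coordinates of $w - w'$ lie in an interval, so does the difference of the corresponding quantiles. Generate $x_1, x_2, \ldots$ and $x'_1, x'_2, \ldots$ successively from these quantiles, with the same independent uniform variables. The claim follows by induction.
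\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
First suppose that there is no $\omega$, and let $p(t) = e^{\rho t} q(t)$ be the density of $\xi$. Then $\P\{\xi \le 0\} = p(0)/\rho$ and $\E[(-\xi)^+] = \P\{\xi \le 0\}/\rho$, which gives $T = \P\{\xi > 0\}/\rho + \E[\xi^+]$. Since $q$ is log-concave and constant on $(-\infty,0]$, the function $\lambda = -q'/q$ is non-negative and non-decreasing. Let
$$
G(t) = \P\{\xi > t\} + p(t)/\rho, \quad t \ge 0.
$$
We have $G(0) = 1$, $G(\infty) = 0$ and $G' = -\lambda p/\rho$ almost everywhere. So $G$ is the survival function of a variable $\sigma \ge 0$, which has mean $T$ and stochastically dominates $\xi^+$. Its hazard rate is
$$
\frac{\lambda(t)}{1 + \rho \P\{\xi > t\}/p(t)}.
$$
This is non-decreasing, because $\P\{\xi > t\}/p(t)$ is non-increasing for a log-concave density. A variable with mean $T$ and a non-decreasing hazard rate satisfies $\E[\sigma^j] \le j! \, T^j$ for all integers $j \ge 1$ \cite{BaP75}. The bounds on $\xi^+$ follow.

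In general, this argument applies to the conditional density of $\xi$ given $\omega$. It also applies to its marginal density, since marginals of log-concave functions are log-concave \cite{P73}. As $G$ is linear in $p$, the marginal $\sigma$ is the mixture of the conditional ones. Hence $0 \le \theta \le \tau = \E[\sigma \mid \omega]$ and $\E[\tau^2] \le \E[\sigma^2] \le 2T^2$.
\end{proof}

\section{Proof of Theorem \ref{theo:compression}}
\label{app:compression}

Let $\delta = 1/r$, so that $\delta \le 1/256$. We round the stages one at a time. Let $R'$ round the blocks of some set of stages, and let
$$
F(z) = e^{-\tilde H(R'z)} 1_{\cal O}(z).
$$
The \emph{hybrid} associated with $R'$ is the image under $R'$ of a vector with density proportional to $F$ on $\{z_0 = 0\}$. Since $F$ is translation-invariant, we may work modulo translations and fix any other coordinate instead of $z_0$; this change of variables has unit Jacobian. The first and last coordinates of each part are retained, so $\osc(R'z) = \osc(z)$ on ${\cal O}$.

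Fix a stage $J = \{p,\ldots,p+m-1\}$, with $m = r\ell$, that is not rounded by $R'$. Let $z_1,\ldots,z_N$ be the coordinates of its part, and let $R_J$ round its blocks. We will couple the hybrids ${\bf H}$ and ${\bf H}'$ associated with $R'$ and $R'R_J$ so that
\begin{equation}
\label{eq:onestage}
\E[\osc({\bf H} - {\bf H}')] \le 66 \sqrt\delta \, \E[{\bf H}_p - {\bf H}_{p+m}].
\end{equation}
The idea is to dominate the two laws of the gaps in $J$ by the same product law, deduce that the block widths concentrate around the same values, and let Lemma \ref{lem:coupling} handle all other coordinates.

\subsection{Law of the gaps}

For $y \in \R^N$, let $\Psi(y) = -\ln \int e^{-\tilde H(y, R'x)} dx$, where $x$ ranges over $z_0 \in \R$ and the ordered coordinates of the other parts. The function $\Psi$ is finite, symmetric and translation-invariant, and it is convex by \cite{P73}. For ordered $y$, we view it as a function of the gaps. We split these into $g = (g_j : j \in J)$ and the others, $g'$, on which $R'$ acts linearly. Let
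$$
U(g) = -\ln \int_{g' \ge 0} e^{-\Psi(g, R'g')} \, dg', \quad g \in \R_+^J.
$$
This function is finite, and convex by \cite{P73} again. Writing $\tilde H \ge (\sum_j g_j + \osc)/(2\Lambda)$ shows that $U(g) - \sum_j g_j/(2\Lambda)$ is bounded below.

Under $F$, the gaps $g$ have a density proportional to $e^{-U(g)}$. Under the density associated with $R'R_J$, they have a density proportional to $e^{-U(R_J g)}$. Here $R_J g$ puts the width $w_B(g) = \sum_{j \in B} g_j$ on the first gap of each block $B$, and zero on the others. Call these two laws $\nu$ and $\nu'$.

Let $\chi_l(j) = \min(j,l) - jl/N$ for $1 \le l < N$. If an ordered vector has zero sum and gaps $\gamma_j$, the sum of its $l$ largest coordinates is $\sum_j \chi_l(j) \gamma_j$. A symmetric convex function is non-decreasing for the majorization order \cite{MOA11}. Applying this to $\Psi$ for each $g'$ and integrating, we get
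\begin{equation}
\label{eq:schur}
\Big( \sum_{j \in J} \chi_l(j) g_j \le \sum_{j \in J} \chi_l(j) \tilde g_j, \ \forall l \Big)
\quad \Longrightarrow \quad U(g) \le U(\tilde g).
\end{equation}
Each $\chi_l$ is concave and non-negative on $[0,N]$, so $\chi_l(j) \le \chi_l(j') \max\big( \frac{j}{j'}, \frac{N-j}{N-j'} \big)$. By construction, $j' \ge m$ and $N - j' \ge m$ for $j' \in J$. Thus
\begin{equation}
\label{eq:chi}
\chi_l(j) \le (1 + |j - j'|/m) \chi_l(j'), \quad \forall j,j' \in J.
\end{equation}
The factor is at most $2$, and at most $1 + \delta$ if $j$ and $j'$ are in the same block.

\subsection{Comparison with a product law}

The function $U(g) - \sum_j \ln g_j$ is continuous on the open orthant and tends to infinity at its boundary and at infinity. Let $g^*$ be a minimizer and $U^* = U(g^*)$. The vector $(1/g_j^* : j \in J)$ is a subgradient of $U$ at $g^*$, that is,
\begin{equation}
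\label{eq:subgradient}
U(g) \ge U^* - m + \sum_{j \in J} g_j/g_j^*, \quad \forall g \in \R_+^J.
\end{equation}
Take $j \neq j'$, $\alpha = 1 + |j-j'|/m$ and $g = g^* + t e_j - \alpha t e_{j'}$ for a small $t > 0$. Then $U(g) \le U^*$ by \eqref{eq:schur} and \eqref{eq:chi}, and \eqref{eq:subgradient} gives $g^*_{j'} \le \alpha g^*_j$. So the $g_j^*$ are within a factor $2$ of each other in $J$, and within a factor $1 + \delta$ in each block.

Let $\tilde U$ be either $U$ or $U \circ R_J$. In both cases,
\begin{align}
\label{eq:lowerU}
\tilde U(g) &\ge U^* - m + \sum_{j \in J} \frac{g_j}{(1+\delta) g_j^*} && \text{for all } g, \\
\label{eq:upperU}
\tilde U(g) &\le U^* && \text{if } (1+\delta) w_B(g) \le w_B(g^*) \text{ for all } B.
\end{align}
Indeed, $R_J$ only moves mass within blocks. So \eqref{eq:lowerU} follows from \eqref{eq:subgradient} and the last paragraph, and \eqref{eq:upperU} follows from \eqref{eq:schur} and \eqref{eq:chi}.

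The region in \eqref{eq:upperU} is a product of simplices. By the inequality of arithmetic and geometric means,
$$
\int e^{-\tilde U} \ge e^{-U^*} \prod_B \frac{w_B(g^*)^\ell}{(1+\delta)^\ell \, \ell!}
\ge e^{-U^*} (1+\delta)^{-m} \Big( \frac{\ell^\ell}{\ell!} \Big)^r \prod_{j \in J} g_j^*.
$$
Since $\ell \ge r^2$, we have $\ell^\ell/\ell! \ge e^\ell/(e\sqrt\ell) \ge e^{\ell - \sqrt\ell} \ge e^{(1-\delta)\ell}$. Let $Q$ be the law of independent exponential variables with means $(1+\delta) g_j^*$. Combining the last bound with \eqref{eq:lowerU} gives
\begin{equation}
\label{eq:domination}
\max\Big( \frac{d\nu}{dQ}, \frac{d\nu'}{dQ} \Big) \le (1+\delta)^{2m} e^{\delta m} \le e^{3\delta m}.
\end{equation}

\subsection{Concentration}

Let $c_B = (1+\delta) w_B(g^*)$ be the mean of $w_B$ under $Q$, and set
$$
W = \sum_B c_B, \qquad \xi(g) = \sum_B |w_B(g) - c_B|.
$$
Each gap has mean at most $2W/m$ under $Q$, so that $c_B \le 2\delta W$. A unit exponential variable $E$ satisfies $\ln \E[e^{s(E-1)}] \le s^2$ for $|s| \le 1/2$. Also, $\xi$ is the maximum of the $2^r$ sums $\sum_B \pm (w_B - c_B)$. With $\lambda = \sqrt\delta \, m/W$, we obtain
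$$
\ln \E_Q[e^{\lambda \xi}] \le r \ln 2 + m (2\lambda W/m)^2 \le 5 \delta m,
$$
where we used $r \le \ell = \delta m$. By \eqref{eq:domination} and Jensen's inequality,
\begin{equation}
\label{eq:xi}
\max( \E_\nu[\xi], \E_{\nu'}[\xi] ) \le 8\delta m/\lambda = 8 \sqrt\delta \, W.
\end{equation}
Since $8\sqrt\delta \le 1/2$, this also yields
\begin{equation}
\label{eq:W}
W \le 2 \E_\nu\Big[ \sum_{j \in J} g_j \Big] = 2 \E[{\bf H}_p - {\bf H}_{p+m}].
\end{equation}

\subsection{Conclusion}

Fix $z_p = 0$. Draw $g$ from $\nu$ and $\tilde g$ from $\nu'$ independently. Let $v$ and $v'$ be the vectors $(z_p,\ldots,z_{p+m})$ with gaps $g$ and $R_J \tilde g$. Let $B = \{b,\ldots,b+\ell-1\}$ be a block and $b \le j \le b + \ell$. Then $-v_j$ and $-v'_j$ are within distance $\xi(g)$ and $\xi(\tilde g)$, respectively, of the interval $[\sum_{B' < B} c_{B'}, \sum_{B' \le B} c_{B'}]$. This interval has length at most $2\delta W$. By \eqref{eq:xi},
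$$
\E[\osc(v - v')] \le 2 \E[\xi(g) + \xi(\tilde g) + 2\delta W] \le 33 \sqrt\delta \, W.
$$

Now consider the remaining coordinates $x$. Their order constraints involve the stage only through $z_p$ and $z_{p+m}$, which are retained. Their conditional densities before and after rounding $J$ are thus proportional to $F(v,\cdot)$ and $F(v',\cdot)$. The function $F$ satisfies the assumptions of Lemma \ref{lem:coupling}, because ${\cal O}$ is a lattice and $R'$ commutes with $\vee$, $\wedge$ and translations. So we can couple these coordinates with $\osc((v,x) - (v',x')) \le \osc(v - v')$. The two hybrids are $R'(v,x)$ and $R'(v',x')$ up to translations, and $R'$ does not increase oscillations. With \eqref{eq:W}, this proves \eqref{eq:onestage}.

Finally, round all the $s \le 6K \ln n$ stages in turn. Let $D_t$ be the maximum over $k$ of the mean of $z_{k,1} - z_{k,N_k}$ in the $t$-th hybrid. By \eqref{eq:onestage}, step $t+1$ costs at most $66\sqrt\delta D_t$ in mean oscillation, and hence $D_{t+1} \le (1 + 66\sqrt\delta) D_t$. Gluing the successive couplings and using $66 s \sqrt\delta \le 1$, we get
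$$
\E[\osc({\bf Z} - \hat{\bf Z})] \le \big( (1 + 66\sqrt\delta)^s - 1 \big) D_0 \le 132 s \sqrt\delta D_0 \le \frac{800 K \ln n}{\sqrt r} D_0.
$$
Since ${\bf Z}_0 = \hat{\bf Z}_0 = 0$, the oscillation bounds the supremum norm. \qed

\section{Proof of Theorem \ref{theo:main}}
\label{app:main}

We first assume that a bound $S \ge T_{\max}$ is known, and estimate $T_i$ and $\Theta_i$ within $\epsilon S$ for one queue $i$. Increasing $K$ by at most one, we may assume that $\{i\}$ is a part.

\subsection{Bias}

Take
$$
\zeta = \frac{\epsilon^2}{64}, \qquad
r = \Big\lceil \Big( \frac{12800 K^2 (1 + \ln n)^2}{\zeta \epsilon} \Big)^2 \Big\rceil,
$$
and define ${\bf Z}$ and $\hat{\bf Z}$ as in Section \ref{sec:compression}. Let $\psi$ be $\tau_i$ or $\theta_i$. We evaluate it on truncated vectors by treating the discarded coordinates as non-positive. By Lemma \ref{lem:moments} and \eqref{eq:conditioning},
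$$
|\E[\psi({\bf Z})] - \E[\psi({\bf Y})]| \le \epsilon S/4.
$$
By Lemmas \ref{lem:lipschitz} and \ref{lem:truncation} and Theorem \ref{theo:compression},
$$
|\E[\psi(\hat{\bf Z})] - \E[\psi({\bf Z})]| \le \frac{800 K \ln n}{\sqrt r} \cdot \frac{4KS(1 + \ln n)}\zeta \le \epsilon S/4.
$$
The bias of $\psi(\hat{\bf Z})$ is thus at most $\epsilon S/2$.

The vector ${\bf Z}'$ has a log-concave density. By \eqref{eq:tildeH}, the conditional law of its coordinate $i$ is \eqref{eq:kernel} evaluated at $\hat{\bf Z}$. So Lemma \ref{lem:moments} applies again, and
\begin{equation}
\label{eq:variance}
\E[\psi(\hat{\bf Z})^2] \le 2 \E[\tau_i(\hat{\bf Z})]^2 \le 9S^2/2.
\end{equation}

\subsection{Sampling}

We store $\hat{\bf Z}$ as its $d$ retained coordinates with their multiplicities. By \eqref{eq:dimension}, $d$ is polynomial in $K$, $\log n$ and $1/\epsilon$. After sorting these coordinates, \eqref{eq:V} can be evaluated with $O(d)$ queries to $h$. The same holds for $\psi$, since \eqref{eq:kernel} is piecewise exponential with $O(d)$ pieces.

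We use the rounding and sampling algorithms of Lov\'asz and Vempala \cite{LV06} (see also \cite{KV25}) in the following form. Let $V$ be a convex function on $\R^d$, with values in $\R \cup \{\infty\}$, given by an evaluation oracle, and consider the law with density proportional to $e^{-V}$. Suppose we know a point $x_0$ and radii $r_0 \le r_1$ such that:
\begin{itemize}
\item $V(x_0) \le \inf V + 1$;
\item the ball of radius $r_0$ around $x_0$ lies in every sublevel set of $V$ with probability at least $1/8$;
\item the mean squared distance to $x_0$ is at most $r_1^2$.
\end{itemize}
Then this law can be sampled within total variation $\beta$ at a cost polynomial in $d$, $\log(r_1/r_0)$ and $1/\beta$.

To check these conditions, append an auxiliary coordinate $t$ and add $|t|$ to \eqref{eq:V}. Let $x_1$ have $t = 0$ and retained coordinates $-3,-6,\ldots$ in each part. On the unit ball around $x_1$, all widths are at least $1$, so $V = O(d)$. Everywhere, we have
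$$
V \ge |t| + \frac{\osc(z)}\Lambda - n \ln^+ \osc(z) \ge |t| + \frac{\osc(z)}{2\Lambda} - n \ln(2n\Lambda).
$$
Since $d \le n$, there is an explicit $M$, polynomial in $n$ and $\Lambda$, such that $V \le M$ on that ball and $V(x) \ge \|x\|_2/M - M$ for all $x$. The ellipsoid method with a membership oracle \cite[Section 4.3]{GLS88}, applied to the convex body $\{(x,s) : V(x) \le s \le M + 2\}$, finds $x_2$ with $V(x_2) \le \inf V + 1/20$ at a cost polynomial in $d$ and $\log M$.

Let $r_0 = 1/(40M)$ and $x_0 = (1 - r_0) x_2 + r_0 x_1$. By convexity, $V \le \inf V + 1/10$ on the ball of radius $r_0$ around $x_0$. The set $\{V \le \inf V + 1/10\}$ is contained in $\{|t| \le 1/10\}$, so its probability is less than $1/8$. This gives the first two conditions. By homogeneity, $\tilde H(R{\bf Z}')$ has a gamma law with unit scale and shape $\sum_k N_k \le n$, so $\E\|\hat{\bf Z}\|_\infty^2 \le \Lambda^2 n(n+1)$. As $\|x_0\|_2 = O(M^2)$, we can take $r_1$ polynomial in $n$ and $\Lambda$.

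Now average $\psi$ over $s = \lceil 144/\epsilon^2 \rceil$ independent samples, drawn with $\beta = 1/(8s)$. By \eqref{eq:variance}, Chebyshev's inequality and the bound on the bias, the result is within $\epsilon S$ of $\E[\psi({\bf Y})]$ with probability at least $3/4$. The median of $O(\log(1/\eta'))$ such averages fails with probability at most $\eta'$.

\subsection{Choice of $S$}

By \eqref{eq:conservation} and Lemma \ref{lem:lipschitz}, $1 \le T_{\max} \le (n+1)\Lambda$. Start with $S = (n+1)\Lambda$, and estimate all $T_k$ and $\Theta_k$ within $\epsilon S/4 \le S/8$. If $\max_k \hat T_k \le 3S/8$, then $T_{\max} \le S/2$, so we halve $S$ and start a new round. Otherwise $T_{\max} > S/4$, so the errors are at most $\epsilon T_{\max}$ and we stop. If no estimate fails, there are at most $1 + \log_2((n+1)\Lambda)$ rounds, and we never run more. Taking $\eta'$ equal to $\eta$ divided by the largest possible number of estimates completes the proof. \qed

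\section{Proof of Theorem \ref{theo:lower}}
\label{app:lower}

Both constructions use heavily loaded queues. By \eqref{eq:conservation}, queue $j$ is idle with probability at most $f(\{j\})/\rho_j$.

\subsection{Deterministic algorithms}

Let $\rho_i = b = n^{10}$ and $\mu(A) = b|A| + f(A)$, where $f(\emptyset) = 0$ and
$$
f(A) = n + |A|(n - |A|)/n, \quad A \neq \emptyset.
$$
Suppose that the algorithm makes at most $\frac12 \binom{n}{n/2}$ queries on this system. Build a second system by adding $1/n$ to $\mu(A)$ for every unqueried set $A$ of size $n/2$. In the first system, $\mu(A \cup \{i\}) + \mu(A \cup \{j\}) - \mu(A) - \mu(A \cup \{i,j\}) \ge 2/n$ for distinct $i,j \notin A$. So both functions are submodular. Both are clearly non-decreasing, and both systems are stable with range $n^{11}$. Lemma \ref{lem:lipschitz} gives $T_{\max} \le 2$. The algorithm has the same output on both, so their averages $\bar T = \frac1n \sum_i T_i$ differ by at most $4\epsilon = 1/(25n^3)$.

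In each system, the event ${\cal E}$ that all ${\bf Y}_i$ are positive has probability $1 - O(n^{-8})$. Also $T_i = \E[{\bf Y}_i^+] + \Theta_i$ with $\Theta_i \le 1/b$. By Lemmas \ref{lem:rep} and \ref{lem:moments} and \eqref{eq:conditioning},
$$
\bar T = \sum_{j=1}^n \frac jn \, \E\Big[ \frac1{f({\bf A}_j)} \Bigm| {\cal E} \Big] + O(n^{-4}),
$$
where ${\bf A}_j$ is the set of indices of the $j$ largest coordinates. Only the term $j = n/2$ depends on the system. At least half of the orderings pass through a modified set, and the modification multiplies their weight by at least $1/2$. So in the second system, ${\bf A}_{n/2}$ is a modified set with conditional probability at least $1/3$. On such a set, $1/f$ has decreased by at least $1/(2n^3)$. The two values of $\bar T$ thus differ by at least $1/(12n^3) - O(n^{-4})$, which is a contradiction. \qed

\subsection{Relative errors}

We build a queue whose delay reflects the difference between two nearly equal sums. Let $n = 2N+1$, $n_1 = n_2 = N$ and $I_3 = \{i\}$. Let $b = N^3$ and $\varphi(a) = a(N-a)/N$. Set $\varrho = (2b, b, 1)$ and
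$$
h(a) = b \min(a_1 + a_3, N) + \big( b a_1 + f_1(a_1) \big) + \big( b a_2 + f_2(a_2) \big) + N 1_{a_1 + a_2 > 0}.
$$
Here $f_1(0) = 0$, $f_1(N) = 1$ and $f_1 = N + \varphi$ otherwise. In the \emph{base} system, $f_2 = \varphi$. In a \emph{modified} system, $f_2$ is obtained by replacing $\varphi$ with its chord on one of the $\lfloor N/\ell \rfloor$ intervals $[0,\ell], [\ell,2\ell], \ldots$, where $\ell = \lceil c N^{5/6} \rceil$ and $c$ is a constant to be chosen.

Each of the four terms of $h$ is a non-decreasing concave function of the number of active queues in a fixed set. So $h$ defines a polymatroid. We have
$$
h(a) - \sum_k a_k \varrho_k = f_1(a_1) + f_2(a_2) + N 1_{a_1 + a_2 > 0} + a_3 (b 1_{a_1 < N} - 1) \ge N - 1, \quad \forall a \neq 0.
$$
All these systems are therefore stable, with range $n^4$.

Let ${\cal E}$ be the event that ${\bf Y}_j > 0$ for all $j \in I_1 \cup I_2$. Then $\P({\cal E}^c) \le 4/N$. On ${\cal E}$, let $u = \min_{j \in I_1} {\bf Y}_j$. The function \eqref{eq:kernel} for queue $i$ is $e^{s - b(s-u)^+}$. Its integral is proportional to $e^u$, and $\tau_i = u + 1/(b-1)$. By \eqref{eq:conditioning},
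\begin{equation}
\label{eq:T3}
T_i = (1 + o(1)) \Big( \E[u \mid {\cal E}] + \frac1{b-1} \Big).
\end{equation}
Let $P_1 = \max_{j \in I_1} {\bf Y}_j - u$ and $P_2 = \max_{j \in I_2} {\bf Y}_j$. After integrating ${\bf Y}_i$ out, the factor $e^u$ cancels the factor $e^{-f_1(N)u}$. The last term of $h$ contributes $N \max(u + P_1, P_2) = N P_2 + N(u + P_1 - P_2)^+$ to the energy. Passing to the gaps of each part, we obtain
$$
\E[u \mid {\cal E}] = \frac{\E[m_1(\Delta)]}{\E[m_0(\Delta)]},
\qquad m_j(x) = \int_0^\infty u^j e^{-N(u-x)^+} du,
\qquad \Delta = \sum_{a=1}^N E'_a - \sum_{a=1}^{N-1} E_a,
$$
where $E_a$ and $E'_a$ are independent exponential variables with rates $N + \varphi(a)$ and $N + f_2(a)$. Direct integration gives
$$
x^+ \le m_0(x) \le x^+ + 1/N, \qquad (x^+)^2/2 \le m_1(x) \le (x^+ + 1/N)^2.
$$

In the base system, $\Delta$ has mean $1/N$ and variance of order $1/N$. It is log-concave, so its $L^1$ and $L^2$ norms are comparable. Hence $\E[\Delta^+] \ge \E|\Delta|/2 = \Omega(N^{-1/2})$, while $\E[m_1(\Delta)] = O(1/N)$. So $\E[u \mid {\cal E}] = O(N^{-1/2})$, with a constant that does not depend on $c$.

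In a modified system, $\sum_a (\varphi(a) - f_2(a)) = (\ell^3 - \ell)/(6N)$ and all rates are at most $5N/4$. Hence $\E[\Delta] \ge 1/N + \ell^3/(20N^3)$, and
$$
\E[u \mid {\cal E}] \ge \frac{\E[\Delta^+]^2/2}{\E[\Delta^+] + 1/N} \ge \frac{\E[\Delta]}4 \ge \frac{c^3}{80} N^{-1/2}.
$$

By \eqref{eq:T3}, we can choose $c$ so that, for large $N$, $T_i$ is more than four times larger in every modified system than in the base system. The algorithm then distinguishes the base system from each modified system with error probability at most $1/4$. So, for each modified system, its run on the base system must query a point where the two differ with probability at least $1/2$. A given query does so for at most one modified system. The mean number of queries on the base system is therefore at least $\frac12 \lfloor N/\ell \rfloor = \Omega(n^{1/6})$. \qed

\end{document}
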